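\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Herm}{\mathbb{H}_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\mm}{\rho_{\mathrm{mm}}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\tn}[1]{\|#1\|_{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
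\newcommand{\qf}[2]{\langle #1|#2|#1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\YES}{\texttt{YES}}
\newcommand{\NO}{\texttt{NO}}

\title{Quantum state testing with restricted measurements:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Acharya determined how many copies of a $d$-dimensional state are needed to
certify it with non-adaptive single-copy measurements having $k$ outcomes:
$\Theta(d^2/(\eps^2\sqrt{\min\{k,d\}}))$ for randomized schemes and
$\Theta(d^3/(\eps^2\min\{k,d\}))$ for fixed ones. Their lower bounds come from a general
theorem about arbitrary families of measurements. We give short, self-contained proofs of
that theorem and of all the matching upper bounds. The lower bound needs a scalar Gaussian
tail bound, the Cauchy--Schwarz inequality and one exact Gaussian integral. The upper
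bounds share one statistic and one variance calculation. We use no Weingarten calculus,
no concentration theorem for random vectors or chaos, no distributed simulation, and no
classical tester as a black box.
\end{abstract}

\section{Introduction}

In quantum state certification we hold $n$ copies of an unknown state
$\rho\in\C^{d\times d}$ and the description of a target $\rho_0$, and must tell
$\rho=\rho_0$ from $\tn{\rho-\rho_0}>\eps$. With a joint measurement of all copies,
$\Theta(d/\eps^2)$ copies are needed \cite{OW15,BOW19}. A simpler device measures one copy
at a time and may report only a few different outcomes. Liu and Acharya \cite{LA24a} found
the exact cost of these restrictions, and showed that it depends strongly on whether the
measurements can be chosen at random. Their proofs combine tools from random matrix theory,
integration over the unitary group and distributed inference. We ask how much of this is
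needed.

\begin{center}
\fbox{Can the optimal bounds for restricted measurements be proved from first principles?}
\end{center}

We show that they can. The complete proofs are in Sections \ref{sec:prelim}--\ref{sec:fixed}.

\subsection{Problem setup}

A state is a positive semidefinite (p.s.d.) $d\times d$ matrix of trace one. A measurement
(POVM) is a family $\cM=\{M_x\}_x$ of p.s.d.\ matrices with $\sum_xM_x=\I$. On $\rho$ it
returns $x$ with probability $\Tr[M_x\rho]$. We call it a \emph{$k$-outcome} measurement
if it has at most $k$ elements. Zero elements are ignored.\footnote{For a general outcome
space, write $\cM(\mathrm{d}x)=M_x\,\nu(\mathrm{d}x)$ with $\nu=\Tr\cM$, and read sums over
$x$ as integrals against $\nu$. The proof of Theorem \ref{thm:mic} is unchanged.}

A scheme applies $\cM_i$ to the $i$th copy, for $i=1,\dots,n$. We consider two kinds.
\begin{description}
\item[Fixed.] The list $\cM_1,\dots,\cM_n$ is deterministic.
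\item[Randomized non-adaptive.] The list is a function of a random seed $R$, which is
independent of $\rho$ and known to the tester.
\end{description}
The tester sees the outcomes and may toss its own coins. With probability at least $2/3$,
it must say \YES{} if $\rho=\rho_0$ and \NO{} if $\tn{\rho-\rho_0}>\eps$, where
$0<\eps\le2$. The \emph{copy complexity} is the least $n$ for which this is possible for
every $\rho_0$. \emph{Mixedness testing} is the case $\rho_0=\mm:=\I/d$.

\subsection{Prior results}

If the number of outcomes is unlimited, the copy complexity is $\Theta(d^{3/2}/\eps^2)$ for
randomized schemes \cite{BCL20,CLO22}, even with adaptivity \cite{CLHL22}, and
$\Theta(d^2/\eps^2)$ for fixed schemes \cite{Yu21,LA24b}. Liu and Acharya \cite{LA24a}
settled every $k$. Their lower bounds are expressed through the following map.

\begin{definition}[\cite{LA24a}]\label{def:mic}
The \emph{measurement information channel} (MIC) of $\cM=\{M_x\}_x$ is
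\[
\cH_\cM(A):=\sum_x\frac{\Tr[M_xA]}{\Tr[M_x]}\,M_x .
\]
We write $\tn{\cH_\cM}$ and $\hs{\cH_\cM}$ for the $\ell_1$ and $\ell_2$ norms of its $d^2$
eigenvalues.
\end{definition}

\subsection{Results}

We give new proofs of the next four statements, which are Theorems 2.2, 1.1, 1.2 and 1.3
of \cite{LA24a}. All lower bounds hold in the range treated there, $d\ge16$ and
$\eps\le1/200$. The upper bounds hold for all $d\ge2$ and $0<\eps\le2$, with measurements
that do not depend on $\rho_0$. Only Theorem \ref{thm:pauli} needs $d$ to be a power of two.

\begin{theorem}\label{thm:mic}
Let $\fM$ be any set of POVMs on $\C^d$. The copy complexities $n_R$ and $n_F$ of mixedness
testing by randomized and by fixed schemes with measurements in $\fM$ satisfy
\[
n_R\ge\frac{d^2}{2400\,\eps^2\sup_{\cM\in\fM}\hs{\cH_\cM}},\qquad
n_F\ge\frac{d^3}{9600\,\eps^2\sup_{\cM\in\fM}\tn{\cH_\cM}} .
\]
\end{theorem}

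\begin{theorem}\label{thm:rand}
For $k\ge2$, certification by randomized non-adaptive $k$-outcome measurements has copy
complexity $\Theta\big(d^2/(\eps^2\sqrt{\min\{k,d\}})\big)$.
\end{theorem}

\begin{theorem}\label{thm:fixed}
For $k\ge2$, certification by fixed $k$-outcome measurements has copy complexity
$\Theta\big(d^3/(\eps^2\min\{k,d\})\big)$.
\end{theorem}

\begin{theorem}\label{thm:pauli}
For $d=2^N$, certification by fixed Pauli observables has copy complexity
$\Theta(d^3/\eps^2)$, the same as for arbitrary fixed two-outcome measurements.
\end{theorem}

\subsection{Related work}

\paragraph{Distributed certification.}
Chen, Doosti, Sweke and Wadhwa \cite{CDSW26} allow each copy to be compressed to bits and
qubits. Their results contain Theorem \ref{thm:rand}, and Theorem \ref{thm:fixed} up to a
factor $\sqrt{\log d}$. They use the hard instance of \cite{LA24b} for lower bounds, and
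Weingarten calculus and the matrix Chernoff bound for upper bounds.

\paragraph{Adaptive measurements.}
Acharya, Dharmavarapu, Liu and Yu \cite{ADLY26} prove a lower bound for adaptive schemes.
In it, the Hilbert--Schmidt norm of Theorem \ref{thm:mic} is replaced by the geometric mean
of the operator and trace norms, which can be larger. This extends Theorem \ref{thm:rand}
to adaptive schemes. We treat neither adaptivity nor quantum messages.

\paragraph{Organization.}
Section \ref{sec:tech} describes the simplifications and their sources. Sections
\ref{sec:prelim} and \ref{sec:mic} collect basic facts, and Section \ref{sec:lower} proves
the lower bounds. Section \ref{sec:tester} gives the tester, which we apply to randomized
measurements in Section \ref{sec:rand} and to fixed ones in Section \ref{sec:fixed}.

\section{Our techniques}\label{sec:tech}

Table \ref{tab} compares the two proofs step by step.

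\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.19\textwidth}|p{0.41\textwidth}|p{0.29\textwidth}|}
\hline
Step & \cite{LA24a} & This paper\\ \hline
Valid hard instance & isometry lemma, concentration of sub-Gaussian vectors, a net,
clipping and its removal & scalar Gaussian tail, a net\\ \hline
Indistinguishability & Le Cam, Pinsker, min-max lemma, Rademacher chaos bound &
Cauchy--Schwarz, one Gaussian integral\\ \hline
Randomized scheme & Weingarten calculus on $S_4$, Paley--Zygmund, amplification &
moments of sums of independent variables\\ \hline
Fixed scheme & 2-design theorem, distributed simulation, resampling, Chernoff bounds &
Parseval's identity\\ \hline
Decision rule & two imported classical testers & one inner product\\ \hline
\end{tabular}
\caption{Ingredients of the original proof and of ours.}\label{tab}
\end{table}

\subsection{Lower bound via a Gaussian on a subspace}

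We perturb $\mm$ by a standard Gaussian vector $G$ of a subspace $S$ of traceless Hermitian
matrices. Whatever $S$ is, each $\qf{u}{G}$ with $\|u\|_2=1$ is a scalar Gaussian of
variance at most one, and this alone controls $\op{G}$. The law of $G$ is the same in every
orthonormal basis of $S$, so the second moment of the likelihood ratio is bounded by a
product of explicit integrals. When $G$ does not give a valid state, we give it weight zero.
Nothing has to be clipped or renormalized.

\paragraph{Relation to previous lower bounds.}
We keep the outline of \cite{LA24b,LA24a}: the second moment method \cite{IS03}, a net and
H\"older's inequality for the hard instance, and, against a fixed scheme, perturbation along
the least informative directions. The last idea comes from \cite{ACT20a}. Gaussian
perturbations of $\mm$ that do not depend on the measurements appear in \cite{CLHL22} and,
for purity estimation, in \cite{LW26}.

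\subsection{Upper bounds via one statistic}

All our algorithms estimate a squared $\ell_2$ distance between vectors of outcome
probabilities.

For randomized schemes, we measure in a random basis and give each basis vector an
\emph{independent} label in $[k]$. The scheme of \cite{LA24a} uses blocks of equal size, and
its analysis needs joint fourth moments of the columns of a Haar unitary. With independent
labels, only the law of a single column matters.

For fixed schemes, each measurement asks about $k-1$ orthogonal vectors and has one more
outcome for ``none of these''. That outcome can be very likely and would spoil the variance
bound, so we leave it out of the statistic. The remaining frequencies are used directly, and
no samples of a larger measurement have to be simulated.

\paragraph{Relation to previous algorithms.}
Random bases were used for certification in \cite{BCL20,CLO22}, and mutually unbiased bases
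in \cite{Yu21}. Random labelling is classical domain compression \cite{ACT20b,ACH20}.
Splitting a domain into blocks with a spare symbol is a standard device in distributed
estimation \cite{HMOW18} and underlies the simulation protocol of \cite{ACT20b}. Our
statistic is a centred bipartite collision count; see \cite{DGKR19}. Unbiased quadratic
estimators are also summed over several measurement settings in \cite{CDSW26,ADLY26}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Matrices.}
The Hermitian $d\times d$ matrices form a real Euclidean space $\Herm$ of dimension $d^2$,
with $\ip{A}{B}=\Tr[AB]$. The trace, Hilbert--Schmidt and operator norms satisfy
$\hs{A}^2\le\op{A}\tn{A}$ and $\tn{A}^2\le d\hs{A}^2$. We write $\Delta:=\rho-\rho_0$, so
$\Tr\Delta=0$ and
\begin{equation}\label{eq:far}
\tn{\Delta}>\eps\quad\Longrightarrow\quad\hs{\Delta}^2>\eps^2/d .
\end{equation}
For a p.s.d.\ operator $\cK$ on $\Herm$ and a subspace $S$, the \emph{compression}
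$\cK_S:S\to S$ is $\cK$ followed by orthogonal projection onto $S$. It is a principal
submatrix of $\cK$ in a suitable orthonormal basis. Hence it is p.s.d., and its trace and
Hilbert--Schmidt norm are at most those of $\cK$.

\paragraph{Probability.}
A \emph{standard Gaussian vector of $S$} has i.i.d.\ $N(0,1)$ coordinates in one, and hence
in every, orthonormal basis of $S$. A centred Gaussian $X$ of variance at most one has
$\Pr[|X|>y]\le2e^{-y^2/2}$. For independent centred real variables $Y_i$, expanding the
fourth power gives
\begin{equation}\label{eq:four}
\E\Big(\sum_iY_i\Big)^4\le3\Big(\sum_i\E Y_i^2\Big)^2+\sum_i\E Y_i^4 .
\end{equation}

\paragraph{Two textbook facts.}
The unit sphere of $\C^d=\mathbb{R}^{2d}$ has a $\frac14$-net of at most $9^{2d}$ unit
vectors \cite[Corollary 4.2.13]{Ver18}. For every $d\ge2$ there is a prime $r$ with
$d<r<2d$ (Bertrand's postulate).

\section{The measurement information channel}\label{sec:mic}

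On $\Herm$, the MIC is the sum of the rank-one p.s.d.\ operators
$A\mapsto\ip{M_x}{A}M_x/\Tr[M_x]$, so it is p.s.d. An orthonormal basis of $\Herm$ is also
one of $\C^{d\times d}$, so its eigenvalues on the two spaces agree. Theorem \ref{thm:mic}
needs nothing more. To apply that theorem to $k$-outcome measurements we use one estimate.

\begin{lemma}\label{lem:norms}
For a $k$-outcome POVM $\cM$, both $\tn{\cH_\cM}$ and $\hs{\cH_\cM}^2$ are at most
$\min\{k,d\}$.
\end{lemma}
\begin{proof}
Since $0\le\Tr[M_xM_y]\le\op{M_x}\Tr[M_y]$ and $\sum_yM_y=\I$,
\begin{align*}
\tn{\cH_\cM}&=\sum_x\frac{\Tr[M_x^2]}{\Tr[M_x]}\le\sum_x\op{M_x},\\
\hs{\cH_\cM}^2&=\sum_{x,y}\frac{\Tr[M_xM_y]^2}{\Tr[M_x]\Tr[M_y]}
\le\sum_{x,y}\op{M_x}\frac{\Tr[M_xM_y]}{\Tr[M_x]}=\sum_x\op{M_x}.
\end{align*}
Finally, $\op{M_x}\le\min\{1,\Tr[M_x]\}$ and $\sum_x\Tr[M_x]=d$.
\end{proof}

\section{Lower bound using the MIC}\label{sec:lower}

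Let $d\ge16$ and $\eps\le1/200$. Let $S\subseteq\Herm$ be a subspace of traceless matrices
of dimension $\ell\ge d^2/2$, chosen without looking at the seed.

\subsection{The hard instance}

Let $G$ be a standard Gaussian vector of $S$, and put
\[
\sigma_G:=\mm+aG,\qquad a:=28\,\eps\,d^{-3/2}.
\]
Call $G$ \emph{good} if $\sigma_G$ is a state and $\tn{\sigma_G-\mm}>\eps$.

\begin{lemma}\label{lem:good}
$G$ is good with probability at least $0.9$.
\end{lemma}
\begin{proof}
For a unit vector $u$, the variable $\qf{u}{G}$ is the inner product of $G$ with $\proj{u}$,
a unit vector of $\Herm$. So it is a centred Gaussian of variance at most one. Replacing $u$
by a unit vector within distance $\frac14$ changes $\qf{u}{G}$ by at most $\op{G}/2$. Hence
$\op{G}\le2\max_u|\qf{u}{G}|$, where $u$ runs over a $\frac14$-net, and
\[
\Pr\big[\op{G}>7\sqrt d\,\big]\le2\cdot9^{2d}e^{-49d/8}\le2e^{-d}.
\]
Next, $\hs{G}^2$ has mean $\ell$ and variance $2\ell$. By Chebyshev's inequality,
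$\Pr[\hs{G}^2\le\ell/2]\le8/\ell\le1/16$. So with probability at least $0.9$ we have both
$\op{G}\le7\sqrt d$ and $\hs{G}^2>d^2/4$. In that case
\[
\op{aG}\le\frac{196\,\eps}{d}\le\frac1d,\qquad
\tn{aG}\ge\frac{a\hs{G}^2}{\op{G}}>\frac{a\,d^{3/2}}{28}=\eps .
\]
As $\Tr G=0$, this makes $G$ good.
\end{proof}

\subsection{The second moment}

Given a scheme, let $\cK:=\sum_{i=1}^n\cH_{\cM_i}$. For a randomized scheme, $\cK$ depends on
the seed.

\begin{lemma}\label{lem:second}
If the scheme admits a mixedness tester, then $\hs{\cK_S}>d^2/(2400\,\eps^2)$ for some value
of the seed.
\end{lemma}
\begin{proof}
Include the tester's coins in $R$. Let $\E_0$ denote expectation over $R$ and the outcomes
$x_1,\dots,x_n$ when $\rho=\mm$. Write $\cM_i=\{M^{(i)}_x\}_x$ and define
\[
f_i(G):=\frac{\Tr[M^{(i)}_{x_i}\sigma_G]}{\Tr[M^{(i)}_{x_i}\mm]}
=1+ad\,\frac{\Tr[M^{(i)}_{x_i}G]}{\Tr[M^{(i)}_{x_i}]},\qquad
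L:=\E_G\Big[\ind{G\text{ good}}\prod_{i=1}^nf_i(G)\Big].
\]
For good $G$, the product is the likelihood ratio of $\sigma_G$ against $\mm$, and the tester
rejects $\sigma_G$ with probability at least $2/3$. So
$\E_0[L\,\ind{\NO}]\ge0.9\cdot\frac23=0.6$, while $\E_0[\ind{\NO}]\le\frac13$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:big}
\E_0L^2\ge3\cdot0.6^2=1.08 .
\end{equation}

Now fix $R$, let $G'$ be an independent copy of $G$, and put $\theta:=a^2d=784\,\eps^2/d^2$.
Under $\mm$ the outcomes are independent, and $x_i=x$ with probability $\Tr[M^{(i)}_x]/d$.
Because $G$ and $G'$ are traceless,
\[
\E_0[f_i(G)f_i(G')\mid R]=1+\theta\ip{G}{\cH_{\cM_i}(G')} .
\]
When $G$ and $G'$ are good, the left side is nonnegative, so we may multiply the bounds
$1+y\le e^y$ over $i$. Dropping the indicators afterwards gives
\[
\E_0[L^2\mid R]\le\E_{G,G'}\exp\big(\theta\ip{G}{\cK_S(G')}\big).
\]
Suppose the lemma fails. Then for every $R$, the eigenvalues $\lambda_j$ of $\theta\cK_S$
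satisfy $\sum_j\lambda_j^2\le1/9$. For independent $g,g'\sim N(0,1)$ and $|\lambda|<1$ we
have $\E e^{\lambda gg'}=\E e^{\lambda^2g^2/2}=(1-\lambda^2)^{-1/2}$. Writing $G,G'$ in an
eigenbasis of $\cK_S$, we obtain
\[
\E_0[L^2\mid R]\le\prod_j(1-\lambda_j^2)^{-1/2}
\le\Big(1-\sum_j\lambda_j^2\Big)^{-1/2}\le\sqrt{9/8}<1.07 .
\]
Averaging over $R$ contradicts \eqref{eq:big}.
\end{proof}

\subsection{Choosing the subspace}

\begin{proof}[Proof of Theorem \ref{thm:mic}]
Let $V\subset\Herm$ be the space of all traceless matrices, of dimension $d^2-1$.

For a randomized scheme take $S=V$. By the triangle inequality,
$\hs{\cK_S}\le n\sup_{\cM\in\fM}\hs{\cH_\cM}$ for every seed. Lemma \ref{lem:second} gives
the bound on $n_R$.

For a fixed scheme $\cK$ is deterministic, so $S$ may depend on it. Let
$w:=n\sup_{\cM\in\fM}\tn{\cH_\cM}$. The operator $\cK_V$ is p.s.d.\ with trace at most $w$,
so at most $d^2/4$ of its eigenvalues exceed $4w/d^2$. Let $S$ be spanned by the eigenvectors
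of the other eigenvalues. Then $\dim S\ge3d^2/4-1\ge d^2/2$, and
$\hs{\cK_S}\le\sqrt{\dim S}\cdot4w/d^2\le4w/d$. Lemma \ref{lem:second} gives
$w>d^3/(9600\,\eps^2)$, which is the bound on $n_F$.
\end{proof}

Theorem \ref{thm:mic} and Lemma \ref{lem:norms} give the lower bounds in Theorems
\ref{thm:rand}--\ref{thm:pauli}, since a Pauli observable has two outcomes. For the upper
bounds we may replace $k$ by $\min\{k,d\}$, so from now on $2\le k\le d$.

\section{A common $\ell_2$ tester}\label{sec:tester}

Take a list of $m$ POVMs and \emph{mark} some elements of each. Let $E_1,\dots,E_J$ be all
the marked elements, and define
\[
p:=(\Tr[E_j\rho])_{j\le J},\qquad q:=(\Tr[E_j\rho_0])_{j\le J},\qquad
s:=\|p-q\|_2^2=\sum_j\Tr[E_j\Delta]^2 .
\]
The vector $q$ is known. The entries of $p$ need not sum to one.

\begin{algorithm}[ht]
\caption{State certification from marked outcomes}\label{alg}
\begin{algorithmic}
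\State \textbf{Input:} $m$ POVMs with marked elements, the target $\rho_0$, numbers $b,\tau>0$.
\State Set $t=\lceil100\,b/\tau\rceil$.
\State Apply each POVM to $t$ copies. Let $\hat p_j$ be the number of occurrences of $E_j$,
divided by $t$.
\State Repeat on fresh copies to obtain $\hat p'$.
\State \Return \NO{} if $T:=\ip{\hat p-q}{\hat p'-q}>\tau/2$, and \YES{} otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tester}
Algorithm \ref{alg} uses $2m\lceil100\,b/\tau\rceil$ copies. Suppose $\|p\|_2\le b$. Then,
with probability at least $0.9$, it returns \YES{} if $s=0$ and \NO{} if $s\ge\tau$.
\end{lemma}
\begin{proof}
The errors $e=\hat p-p$ and $e'=\hat p'-p$ are independent and centred, with a common
covariance matrix $\Sigma$. This matrix is block diagonal. The block of a POVM whose marked
elements are indexed by $B$ is $(\diag(p_B)-p_Bp_B^\top)/t$. Thus
$0\preceq\Sigma\preceq D:=\diag(p)/t$, which gives
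$\Tr[\Sigma^2]\le\Tr[\Sigma D]\le\Tr[D^2]$. Hence
$\op{\Sigma}\le\hs{\Sigma}\le b/t\le\tau/100$.

With $\delta=p-q$ we have $T-s=\ip{\delta}{e}+\ip{\delta}{e'}+\ip{e}{e'}$. The three terms are
centred and uncorrelated, so $\E T=s$ and
\[
\Var T=2\,\delta^\top\Sigma\delta+\Tr[\Sigma^2]\le\frac{s\tau}{50}+\frac{\tau^2}{10^4}
\le\frac{\max\{s,\tau\}^2}{40}.
\]
In either case, a wrong answer requires $|T-s|\ge\max\{s,\tau\}/2$. By Chebyshev's inequality
this has probability at most $0.1$.
\end{proof}

\section{Algorithm for randomized $k$-outcome measurements}\label{sec:rand}

Draw a Haar-random orthonormal basis $u_1,\dots,u_d$ of $\C^d$ and, independently, i.i.d.\
uniform labels $h_1,\dots,h_d\in[k]$. Our measurement is
\begin{equation}\label{eq:hash}
\Pi_x:=\sum_{i:\,h_i=x}\proj{u_i},\qquad x\in[k].
\end{equation}
We first compute with one basis vector, and then with the labels.

\begin{lemma}\label{lem:sphere}
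Let $u$ be a uniform unit vector of $\C^d$, let $A\in\Herm$, and let $v=\qf{u}{A}$. Then
\[
\E v^2=\frac{\Tr[A]^2+\hs{A}^2}{d(d+1)} .
\]
If $\Tr A=0$, then also $\E v^4\le12(\E v^2)^2$.
\end{lemma}
\begin{proof}
We may assume $A=\diag(\lambda_1,\dots,\lambda_d)$. Write $u=g/\|g\|_2$ with $g$ a standard
complex Gaussian vector. The variables $\xi_j=|g_j|^2$ are i.i.d.\ exponential with mean one,
so $\E(\xi_j-1)^2=1$ and $\E(\xi_j-1)^4=9$. Their sum $W$ is independent of $u$, has
$\E W^2=d(d+1)$, and satisfies
\[
Wv=\Tr A+\sum_j\lambda_j(\xi_j-1).
\]
Taking second moments gives the first claim. If $\Tr A=0$, then \eqref{eq:four} gives
$\E W^4\,\E v^4\le12\hs{A}^4$. The second claim follows from $\E W^4\ge(\E W^2)^2$.
\end{proof}

\begin{lemma}\label{lem:hash}
Let $Z(A):=\sum_{x=1}^k\Tr[\Pi_xA]^2$. For every state $\rho$ and every traceless
$\Delta\in\Herm$,
\[
\E Z(\rho)\le\frac3k,\qquad \E Z(\Delta)\ge\frac{\hs{\Delta}^2}{3d},\qquad
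\E[Z(\Delta)^2]\le192\,\big(\E Z(\Delta)\big)^2 .
\]
\end{lemma}
\begin{proof}
For $A\in\Herm$ put $v_i=\qf{u_i}{A}$ and $\mu=\E v_1^2$. Since $\sum_iv_i=\Tr A$,
\[
\Tr[\Pi_xA]=\frac{\Tr A}{k}+\sum_{i=1}^dY_i,\qquad Y_i:=v_i\Big(\ind{h_i=x}-\frac1k\Big).
\]
Given the basis, the $Y_i$ are independent and centred, with second moments
$\frac1k(1-\frac1k)v_i^2$ and fourth moments at most $v_i^4/k$. Therefore
\[
\E Z(A)=\frac{\Tr[A]^2}{k}+\Big(1-\frac1k\Big)d\mu .
\]
By Lemma \ref{lem:sphere}, $\E Z(\rho)\le\frac1k+\frac2{d+1}\le\frac3k$. For $A=\Delta$ we get
$\E Z(\Delta)\ge d\mu/2=\hs{\Delta}^2/(2d+2)$, which gives the second claim.

Still with $A=\Delta$, apply \eqref{eq:four} given the basis, then
$(\sum_iv_i^2)^2\le d\sum_iv_i^4$, and then $k\le d$ and Lemma \ref{lem:sphere}:
\[
\E\Tr[\Pi_x\Delta]^4\le\frac3{k^2}\,\E\Big(\sum_iv_i^2\Big)^2+\frac dk\,\E v_1^4
\le\Big(\frac{3d^2}{k^2}+\frac dk\Big)\E v_1^4\le\frac{48\,(d\mu)^2}{k^2}.
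\]
By Cauchy--Schwarz,
$\E[Z(\Delta)^2]\le k\sum_x\E\Tr[\Pi_x\Delta]^4\le48(d\mu)^2\le192(\E Z(\Delta))^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rand}]
Draw $m=8000$ independent measurements \eqref{eq:hash} and mark all their elements. Run
Algorithm \ref{alg} with $b=\sqrt{30m/k}$ and $\tau=m\eps^2/(6d^2)$. This uses
$O(d^2/(\eps^2\sqrt k))$ copies.

Here $\|p\|_2^2$ is a sum of $m$ independent copies of $Z(\rho)$, and $s$ is a sum of $m$
independent copies of $Z(\Delta)$. By Markov's inequality, $\Pr[\|p\|_2>b]\le0.1$. If
$\rho=\rho_0$, then $s=0$. If $\tn{\Delta}>\eps$, then $\E s\ge2\tau$ by \eqref{eq:far}, and
Chebyshev's inequality gives $\Pr[s<\tau]\le4\cdot192/m<0.1$. With Lemma \ref{lem:tester},
the total error probability is at most $0.3$.
\end{proof}

\section{Algorithms for fixed measurements}\label{sec:fixed}

\subsection{Pauli observables}

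Let $d=2^N$. The $d^2-1$ non-identity Pauli matrices $P$ form an orthogonal basis of the
traceless part of $\Herm$, with $\hs{P}^2=d$. The observable $P$ is the POVM
$\{(\I\pm P)/2\}$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:pauli}]
Use all $m=d^2-1$ observables and mark $(\I+P)/2$ in each. Then $\|p\|_2\le d$ and
$s=\frac14\sum_P\Tr[P\Delta]^2=\frac d4\hs{\Delta}^2$. By \eqref{eq:far}, Lemma
\ref{lem:tester} applies with $b=d$ and $\tau=\eps^2/4$. It uses $O(d^3/\eps^2)$ copies.
\end{proof}

\subsection{General $k$-outcome measurements}

Choose a prime $r$ with $d<r<2d$; it is odd. Pad $\rho$ and $\rho_0$ with zeros to size
$r\times r$. This changes no norms, and a POVM on $\C^r$ is carried out on $\C^d$ by taking
the upper left $d\times d$ block of each element.

Let $\omega=e^{2\pi\mathrm{i}/r}$. For each $\alpha\in\Z_r$, the vectors
\[
|\psi_{\alpha,\beta}\rangle:=\frac1{\sqrt r}\sum_{j\in\Z_r}\omega^{\alpha j^2+\beta j}|j\rangle,
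\qquad\beta\in\Z_r,
\]
form an orthonormal basis, being the image of the Fourier basis under a diagonal unitary.
Let $\Psi$ consist of the vectors of these $r$ bases and of the standard basis. These are
the mutually unbiased bases of \cite{Iva81,WF89}. We need only the following known identity.

\begin{lemma}\label{lem:mub}
Every Hermitian $r\times r$ matrix $A$ satisfies
$\sum_{\psi\in\Psi}\qf{\psi}{A}^2=\Tr[A]^2+\hs{A}^2$.
\end{lemma}
\begin{proof}
We have
\[
\qf{\psi_{\alpha,\beta}}{A}=\frac1r\sum_{j,l}A_{jl}\,\omega^{\alpha(l^2-j^2)+\beta(l-j)} .
\]
The diagonal terms all have frequency $(0,0)$. For $j\ne l$, the frequency $(l^2-j^2,\,l-j)$
is nonzero. It determines $l-j$ and $l+j$, and hence $(j,l)$, because $r$ is an odd prime.
Parseval's identity on $\Z_r^2$ now gives
$\sum_{\alpha,\beta}\qf{\psi_{\alpha,\beta}}{A}^2=\Tr[A]^2+\sum_{j\ne l}|A_{jl}|^2$.
The standard basis adds $\sum_jA_{jj}^2$.
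\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:fixed}]
Split each of the $r+1$ bases into $\lceil r/(k-1)\rceil$ sets of at most $k-1$ vectors. A set
$B$ gives a $k$-outcome POVM, whose elements are $\proj{\psi}$ for $\psi\in B$ and the
remainder $\I-\sum_{\psi\in B}\proj{\psi}$. Mark every element except the remainder. There
are $m=(r+1)\lceil r/(k-1)\rceil\le10d^2/k$ POVMs, and each $\psi\in\Psi$ is marked exactly
once. By Lemma \ref{lem:mub},
\[
\|p\|_2^2=1+\hs{\rho}^2\le2,\qquad s=\hs{\Delta}^2 .
\]
By \eqref{eq:far}, Lemma \ref{lem:tester} applies with $b=\sqrt2$ and $\tau=\eps^2/d$. It
uses $O(md/\eps^2)=O(d^3/(k\eps^2))$ copies. Both the measurements and the decision rule are
deterministic.
\end{proof}

\end{document}
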